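# A Short Proof of Learnability for Rigid Lambek Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Bonato's theorem that rigid Lambek grammars can be identified in the limit from proof-tree structures. The learner repairs violated type equations, one variable at a time. A single substitution, read off the target grammar, shows that it never fails, never overgenerates and eventually stops changing. Bonato's algorithm RLG performs such repairs in another order, and its convergence follows. We also show that the $\eta$-reductions in RLG make a small correction of the original statement necessary, and we prove both natural corrected forms.

**Key-words:** identification in the limit, Lambek calculus, categorial grammars, unification

## 1 Introduction

> *Err and err and err again, but less and less and less.*
>
> Piet Hein, "The Road to Wisdom"

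In Gold's model of language acquisition (see [Gol67]), a learner reads an endless list of correct examples and guesses a grammar after each one. It succeeds if its guesses settle on a grammar for exactly the language listed. Buszkowski and Penn [BP90] used unification to infer classical categorial grammars from structured examples. Kanazawa [Kan98] proved that their procedure succeeds in Gold's sense on *rigid* grammars, which give each word at most one type.

Lambek grammars (see [Lam58]) add hypothetical reasoning to categorial grammars, and the rigid ones cannot be learnt from strings (see [FLN02]). Following Tiede [Tie99], one can instead take as an example a natural deduction with its types erased. The main theorem of Bonato's report [Bon06, Theorem 9.10] says that an algorithm called RLG learns rigid Lambek grammars from such examples (see also [BR01]).

That proof follows Kanazawa's plan. It normalizes the examples, builds their principal parses, and shows that unification yields the least consistent grammar in an order on grammars modulo renaming. It then shows that only finitely many grammars lie below the target. Bonato and Retoré [BR14] later carried out the same plan with proof nets, which also accommodate the product. For classical categorial grammars, Marciniec [Mar07] gave an alternative proof based on a compactness property of the unification of infinite sets (on infinite unification, see also [Fok97]).

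Our proof treats the whole learning process as one run of elementary replacements $x\mapsto C$, and follows the type of one word through that run. The target bounds the length of this type. Once the length has stopped growing, the indices of its variables can only decrease. This argument needs no normal forms, principal parses, order on grammars or compactness theorem, and it quotes no result about unification. The guesses become literally constant, without any renaming.

The tools are borrowed. Viewing grammar discovery as equation solving goes back to van Benthem and Buszkowski (see [BP90]). Writing local equations with an unknown for each node is the method of type inference presented by Wand [Wan87]. The replacement step and its invariant (Lemma 3.2) come from Robinson's unification algorithm [Rob65]. Always replacing the later of two variables by the earlier is a familiar convention in Prolog implementations. Our contribution is to observe that this invariant, applied to one substitution for the entire infinite text, is enough to prove the learning theorem.

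Section 2 fixes the definitions. Section 3 contains the complete proof of learnability. Section 4 transfers it to RLG itself. There we also show that RLG, as printed, can lose information by $\eta$-reducing its input. One must either omit these reductions or compare grammars on normal structures only, and we prove the theorem in both forms.

## 2 Basic Notions

### 2.1 Rigid Lambek Grammars

Fix a finite set $\Sigma$ of words. *Types* are built with $/$ and $\backslash$ from the atoms $x_0,x_1,x_2,\ldots$ The atom $x_0$ is the sentence type $s$, and the other atoms are *variables*. Primitive categories such as $np$ count as variables, since their names have no effect on what a grammar generates. The *length* $|A|$ of a type is its number of occurrences of atoms and slashes.

A *substitution* simultaneously replaces variables by types and leaves $s$ fixed. It may move infinitely many variables, and it never shortens a type. We write $\theta\sigma$ for "first $\sigma$, then $\theta$". A substitution $\theta$ *solves* an equation $A=B$ if $\theta A$ and $\theta B$ are the same type.

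**Definition 2.1 (Rigid grammar).** A *rigid Lambek grammar* is a partial map $G$ from $\Sigma$ to types. The class of these grammars is $\mathcal G_{rigid}$. We write $\theta[G]$ for the grammar $c\mapsto\theta(G(c))$, and $H\subseteq G$ if $G$ extends $H$.

### 2.2 Proof-tree Structures

A *structure* is a finite ordered tree whose binary nodes are marked $/E$ or $\backslash E$, whose unary nodes are marked $/I$ or $\backslash I$, and whose leaves carry a word or the mark $[ID]$.

Proceeding from the leaves to the root, each $/I$ *discharges* the rightmost undischarged leaf of its subtree, and each $\backslash I$ the leftmost. We consider only well-formed structures: each introduction leaves at least one leaf of its subtree undischarged, and the leaves that get discharged are exactly those marked $[ID]$. These conditions do not involve types.

**Definition 2.2 (Parse).** A *parse* of a structure $T$ in $G$ labels the nodes of $T$ with types so that the following equations hold. Each node stands here for its label.

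| Node $n$ | Equation |
|---|---|
| the root | $n=s$ |
| a leaf carrying the word $c$ | $n=G(c)$ |
| $/E$, with children $l,r$ | $l=n/r$ |
| $\backslash E$, with children $l,r$ | $r=l\backslash n$ |
| $/I$, with child $m$, discharging $d$ | $n=m/d$ |
| $\backslash I$, with child $m$, discharging $d$ | $n=d\backslash m$ |

The *structure language* $\mathrm{PL}(G)$ is the set of structures that have a parse in $G$.

The last four lines are the natural deduction rules of the product-free Lambek calculus, and we call them *rule equations*. Applying a substitution to every label preserves equations, so

$$\theta[H]\subseteq G\quad\Longrightarrow\quad \mathrm{PL}(H)\subseteq\mathrm{PL}(G).\tag{1}$$

### 2.3 Gold's Model

**Definition 2.3 (Learning).** Let $\varphi$ be a partial map from finite sequences of structures to rigid grammars. It *learns $\mathcal G_{rigid}$ from structures* if, for every rigid $G$ and every enumeration $T_0,T_1,\ldots$ of $\mathrm{PL}(G)$, there is a grammar $H$ such that $\varphi(T_0,\ldots,T_n)=H$ for all large $n$ and $\mathrm{PL}(H)=\mathrm{PL}(G)$.

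## 3 Learning Rigid Lambek Grammars by Repairs

### 3.1 Structures as Equations

Once and for all, assign distinct variables, in a computable way, to the words and to the nodes of all structures. Let $x_c$ be the variable of the word $c$. Let $E(T)$ be the finite set of equations of Definition 2.2, written with these variables for the nodes and with $x_c$ in place of $G(c)$.

By definition, $\theta$ solves $E(T)$ exactly when its values on the nodes form a parse of $T$ in the grammar $c\mapsto\theta x_c$.

**Definition 3.1 (Repair).** Let $E$ be a finite set of equations, and let $\sigma$ be a substitution that does not solve $E$. Choose an equation $A=B$ of $E$ with $\sigma A\ne\sigma B$. Descend in $\sigma A$ and $\sigma B$ in parallel, through equal slashes, to two subtypes with different top symbols. (The top symbol of an atom is the atom itself.)

If one of these subtypes is a variable $x$ that does not occur in the other, $C$, the *repair* replaces $\sigma$ by $\{x\mapsto C\}\sigma$. Otherwise the repair *fails*.

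An equation that is solved stays solved after a repair. The following lemma says that a repair is invisible to every solution.

**Lemma 3.2.** *Suppose that $\theta$ solves $E$ and that $\theta\sigma=\theta$. Whatever choices are made, successive repairs of $\sigma$ never fail, preserve the identity $\theta\sigma=\theta$, and reach a solution of $E$ in finitely many steps.*

*Proof.* We have $\theta\sigma A=\theta A=\theta B=\theta\sigma B$, so $\theta$ makes the two chosen subtypes equal. Their top symbols differ, so one of them is a variable $x$, and the other, $C$, satisfies $\theta C=\theta x$. If $x$ occurred in $C\neq x$, then $\theta C$ would be longer than $\theta x$. Hence the repair succeeds.

From $\theta C=\theta x$ we get $\theta\{x\mapsto C\}=\theta$, so the identity is preserved. Finally, each repair removes a variable from the finite system $\sigma E$ and adds none, so the process stops. ∎

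### 3.2 Repair Algorithm

- **Input:** structures $T_0,\ldots,T_n$.
- **Output:** a rigid grammar $H_n$, unless a repair fails.

**Step 1.** Start with $\sigma$ equal to the identity. For $i=0,\ldots,n$, repair $\sigma$ until it solves $E(T_i)$. Always take the first unsolved equation, in a fixed order, and the leftmost disagreement. *When both subtypes are variables, replace the one with the larger index.*

**Step 2.** Put $H_n(c)=\sigma x_c$ for each word $c$ that occurs in the input.

The computation for $T_0,\ldots,T_{n+1}$ continues the one for $T_0,\ldots,T_n$. An infinite sequence of examples therefore determines a single run of repairs.

**Example 3.3.** Let
$$N=/E(a,b),\qquad M=/E\bigl(a,\ /I(/E(b,[ID]))\bigr).$$
After $N$, the guess has the form $a\mapsto s/x,\ b\mapsto x$. In $M$ the word $b$ takes an argument, so reading $M$ changes the guess to one of the form $a\mapsto s/(y/z),\ b\mapsto y/z$.

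### 3.3 Convergence

**Theorem 3.4.** *Let $G$ be a rigid Lambek grammar and let $T_0,T_1,\ldots$ be any sequence in $\mathrm{PL}(G)$. Then every $H_n$ is defined, and the $H_n$ are eventually equal to one grammar $H$, with*
$$\{T_0,T_1,\ldots\}\subseteq\mathrm{PL}(H)\subseteq\mathrm{PL}(G).$$
*In particular, the repair algorithm learns $\mathcal G_{rigid}$ from structures.*

*Proof.* Choose a parse in $G$ for each structure that occurs in the sequence. Let $\theta$ send the variable of each of their nodes to its label, and send $x_c$ to $G(c)$ for each word $c$ that occurs. Then $\theta$ solves every $E(T_i)$. By Lemma 3.2 every $H_n$ is defined, and $\theta\sigma=\theta$ throughout the run. So, for each word $c$ that occurs, we have at all times
$$\theta(\sigma x_c)=G(c).\tag{2}$$

The length of $\sigma x_c$ never decreases, and by (2) it never exceeds $|G(c)|$. It is therefore eventually constant. From then on, a repair that changes $\sigma x_c$ must replace a variable by an atom, and this atom has a smaller index (recall that $s=x_0$). Such a repair lowers the sum of the indices in $\sigma x_c$, which can happen only finitely often. As $\Sigma$ is finite, the $H_n$ are eventually equal to some $H$.

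From stage $i$ onward $\sigma$ solves $E(T_i)$, so $T_i\in\mathrm{PL}(H)$. By (2) we have $\theta[H]\subseteq G$, and (1) gives $\mathrm{PL}(H)\subseteq\mathrm{PL}(G)$. ∎

## 4 The RLG Algorithm

Effective learnability is now proved. This section shows that the proof also covers the particular algorithm of [Bon06].

### 4.1 Normalization

There are two kinds of reduction on structures.

- A *$\beta$-step* replaces a subtree $/E(/I(P),Q)$ or $\backslash E(Q,\backslash I(P))$ by $P$, with $Q$ grafted in place of the leaf that the introduction discharged.
- An *$\eta$-step* replaces a subtree $/I(/E(P,[ID]))$ or $\backslash I(\backslash E([ID],P))$ by $P$.

The remaining introductions discharge the same leaves as before. Each step removes nodes, so reduction terminates. A structure is *$\beta$-normal* if no $\beta$-step applies, and *normal* if no step applies.

**Lemma 4.1.** *Let $T'$ come from $T$ by one step. If $T\in\mathrm{PL}(G)$, then $T'\in\mathrm{PL}(G)$. For a $\beta$-step the converse also holds.*

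*Proof.* By symmetry we treat $/$ only. Let $n$ be the root of the replaced subtree, $p$ the root of $P$, and $d$ the discharged leaf.

In a $\beta$-step, let $q$ be the root of $Q$ and $i$ the introduction node. The equations involving $i$ are $i=n/q$ and $i=p/d$. A label for $i$ satisfying both exists exactly when $n=p$ and $q=d$. The step deletes $i$ and merges precisely these two pairs of nodes.

In an $\eta$-step, let $m$ be the elimination node. The equations $n=m/d$ and $p=m/d$ imply $n=p$. The step deletes $m$ and $d$ and merges $n$ with $p$. ∎

### 4.2 RLG as a Sequence of Repairs

The *argument nodes* of [Bon06] are the nodes that are not the left side of any rule equation. On a finite set $D$ of structures, RLG proceeds as follows (see [Bon06, Section 9.3]).

1. Normalize the structures in $D$.
2. Label the roots with $s$ and the other argument nodes with distinct variables. Compute the remaining labels from the rule equations.
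3. For each word, collect the labels of the leaves that carry it.
4. Find a most general unifier $\mu$ of these collections. That is, $\mu$ makes the labels of each word equal, and every substitution that does so has the form $\tau\mu$.
5. Give each word its common label under $\mu$.

The learning function is $\varphi_{RLG}(T_0,\ldots,T_n)=RLG(\{T_0,\ldots,T_n\})$. As in [Bon06], its values are taken up to renaming of variables, which makes the choices in Steps 2 and 4 immaterial.

**Proposition 4.2.** *Let $T_0,\ldots,T_n$ be $\beta$-normal structures generated by a rigid grammar. On these structures, Steps 2–5 of RLG succeed and return $H_n$, up to renaming.*

*Proof.* The system $E=\bigcup_{i\le n}E(T_i)$ has a solution, so repairs starting from the identity never fail. We make them in the order that RLG follows.

*Root and rule equations.* No node is the left side of two of these. Indeed, a root has type $s$ in a parse, so it is not an introduction. A node on the left of two rule equations would be an introduction used as the functor of an elimination. With equal slashes this would allow a $\beta$-step, and with opposite slashes it would allow no parse.

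Take these equations one at a time. The left side is always a variable not yet replaced, and one repair replaces it by the current value of the right side. At the end the roots have label $s$, the other argument nodes still have their own variables, and the rule equations hold. These equations determine the remaining labels recursively, since the label on the left is longer than either label on the right. We have thus carried out Step 2.

*Word equations.* One repair for each word $c$ replaces $x_c$, so far untouched, by the label of a leaf carrying $c$. What remains of $E$ says that the labels collected in Step 3 for each word are equal. By Lemma 3.2, the remaining repairs compose to a unifier $\mu$ with $\theta\mu=\theta$ for every unifier $\theta$. This is Step 4. If $\rho$ is the substitution produced by the whole run, Step 5 returns the grammar $R$ with $R(c)=\rho x_c$.

Now let $\sigma$ be the substitution that defines $H_n$. Both $\rho$ and $\sigma$ solve $E$, and both come from the identity by repairs. Lemma 3.2 gives $\rho\sigma=\rho$ and $\sigma\rho=\sigma$, so $\rho[H_n]=R$ and $\sigma[R]=H_n$. Hence $\sigma\rho$ fixes every variable of $H_n$, and $\rho$ sends these variables to distinct variables. ∎

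### 4.3 Convergence of RLG

**Theorem 4.3.**

(i) *If Step 1 makes only $\beta$-steps, then $\varphi_{RLG}$ learns $\mathcal G_{rigid}$ from structures.*

(ii) *If Step 1 makes both kinds of step, then $\varphi_{RLG}$ learns $\mathcal G_{rigid}$ from normal structures. More precisely, let $G$ be rigid. On any enumeration of $\mathrm{PL}(G)$, or of its normal members, $\varphi_{RLG}$ converges to a rigid grammar that generates exactly the same normal structures as $G$.*

*Proof.* Let $T_i'$ be the result of Step 1 on the example $T_i$. By Lemma 4.1, $T_i'\in\mathrm{PL}(G)$. By Proposition 4.2 and Theorem 3.4, $\varphi_{RLG}$ converges to a grammar $H$ with
$$\{T_0',T_1',\ldots\}\subseteq\mathrm{PL}(H)\subseteq\mathrm{PL}(G).$$
In case (i), the converse in Lemma 4.1 puts every $T_i$ in $\mathrm{PL}(H)$. In case (ii), every normal member of $\mathrm{PL}(G)$ is one of the $T_i'$. ∎

Read literally, [Bon06] makes $\eta$-steps in Step 1 and also counts non-normal structures in $\mathrm{PL}(G)$. The next example shows that the statement is false under that combination, so the distinction in Theorem 4.3 cannot be removed.

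**Example 4.4.** Let $G$ be the grammar $a\mapsto s/(y/z),\ b\mapsto y/z$. It generates the structures $N$ and $M$ of Example 3.3. We check that these are its only $\beta$-normal structures.

In a $\beta$-normal parse, take a subtree whose root is not an introduction. Following functor premises from its root leads to a leaf, its *head*, which is not discharged within the subtree. The type of the subtree is that of the head with zero or more arguments removed.

The whole tree has type $s$, so it is $/E(a,Q)$ with $Q$ of type $y/z$. Either $Q=b$, or $Q=/I(Q')$, where $Q'$ has type $y$ and uses one hypothesis of type $z$. In the latter case the head of $Q'$ must be $b$. Its argument has type $z$, so it can only be the hypothesis. This gives $N$ and $M$.

Since $M$ reduces to $N$ by an $\eta$-step, full normalization sends every member of $\mathrm{PL}(G)$ to $N$. The algorithm then always returns $a\mapsto s/x,\ b\mapsto x$. This grammar does not generate $M$, which requires a compound type for $b$. The step of the original proof that fails is [Bon06, Lemma 9.4], for $D=\{M\}$.

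## 5 Conclusion and Further Research

The proof in Section 3 rests on two facts: the parses of a structure are the solutions of finitely many equations between types, and the target assigns finite types to finitely many words. It uses no proof theory. It therefore applies unchanged to the non-associative calculus and to the calculus with empty antecedents, which differ only in which structures are well formed.

Rigidity is what makes the condition at a word leaf an equation. For a $k$-valued grammar that condition is a disjunction, and the repairs are no longer forced. It would be interesting to find an equally short argument for that case.
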